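# The Worst-Case Time of Gaussian Bayesian Learning at Every Degree and Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a network hold independent Gaussian measurements of an unknown number and repeatedly tell their neighbours their posterior means. All of them eventually learn the average of the $N$ measurements, within $2ND$ rounds on a network of diameter $D$. Mossel, Olsman and Tamuz asked whether $O(N/d)$ rounds suffice when every agent has at least $d$ neighbours.

We determine the true worst case. For every $d\le(1-\varepsilon)N$ and every $D\ge2$, it is $\Theta_\varepsilon(N\min\{D,N/d\})$. The proposed bound is therefore too small by a factor of order $N$ throughout this range of degrees. In particular, learning can take $\Omega(N)$ rounds even when every agent hears 99% of the population in every round. Our networks are explicit and undirected, and all measurements are identically distributed.

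## 1 Introduction

Learners that keep their data private can still cooperate by exchanging predictions. Each then has to combine predictions that rest on overlapping evidence. The Gaussian model of DeMarzo, Vayanos and Zwiebel (2003) and Mossel, Olsman and Tamuz (2016) is a basic setting in which the optimal combination can be computed. Every agent forms the best signed mixture of all the estimates it has heard, and the process ends at the estimate that a central observer would make.

An agent with $d$ neighbours receives $d$ linear equations per round about $N$ unknown measurements. In simulations on random regular graphs, Mossel, Olsman and Tamuz observed convergence after $N/d$ rounds. Their Open Problem 5.2 asks whether $O(N/d)$ rounds suffice on every graph of minimum degree $d$. On dense networks this would mean a bounded number of rounds.

Sparse examples do not determine the effect of degree. Replacing each vertex of a graph by a clique of size $d$ raises the minimum degree, but the resulting $N$-vertex graph converges in $O(N^2/d^2)$ rounds. This is again bounded in the dense regime.

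**Main Contribution.** We determine the worst-case convergence time, up to constants, jointly in the number of agents, the minimum degree and the diameter (Theorem 1). A large minimum degree helps only because it limits the diameter. With no constraint on the diameter, the answer is $\Theta(N^2/d)$.

**Secondary Contributions.** We construct networks of diameter two and any fixed density below one that need linearly many rounds (Theorem 2). We also show that two rounds suffice once every agent misses fewer than $\sqrt{N-1}$ others (Proposition 4). The case $d=1$ of Theorem 1 also contradicts the $O(N)$ bound in Conjecture 5.1 of Mossel, Olsman and Tamuz.

**Organization of the Paper.** Section 2 gives the model and Section 3 the results. Section 4 describes the two constructions. The proofs are in Appendix A.

### 1.1 Related Work

The study of Bayesian agents who exchange posteriors goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982). For Gaussian measurements, DeMarzo, Vayanos and Zwiebel (2003) proved convergence to the optimal estimate within $N^2$ rounds.

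We use one published theorem: *on a connected graph with $N$ vertices and diameter $D$, the process converges within $2ND$ rounds* (Mossel, Olsman and Tamuz, 2016, Theorem 2.4). The same paper proves convergence in $D$ rounds on trees and distance-transitive graphs, by showing that each agent can average all the measurements within its reach. We use that method in the opening phase of our second construction.

**Aggregation by Passing Predictions.** Kearns, Roth and Ryu (2026) and Bateni et al. (2026a,b) study regression agents on directed acyclic graphs. Those agents speak once, and the lower bounds use adversarially correlated features. Here the measurements are independent, so every correlation must be produced by the network itself.

Our bound on the number of exchanges adapts the classical polynomial analysis of conjugate gradients (Hestenes and Stiefel, 1952). The bound on diameter in terms of minimum degree is also classical; see Erdős et al. (1989).

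### 1.2 Notation and Conventions

We identify a vertex, or a set of vertices, with its indicator vector in $\mathbb R^V$. The all-ones vector is $\mathbf 1$. For a subspace $U$, we write $[U]$ for the orthogonal projection of $\mathbf 1$ onto $U$. The ball of radius $t$ about $v$ is $B_t(v)$. Vertices and sets whose indices are out of range count as zero.

## 2 The Gaussian Learning Setting

**The Agents.** Let $G=(V,E)$ be connected and undirected. Agent $v$ observes $S_v=\theta+\text{noise}$, where the noises are independent standard Gaussians and $\theta$ has the uniform improper prior. The graph is common knowledge. In each round, every agent announces its posterior mean to its neighbours.

An agent who has observed $\langle f,S\rangle$ for all $f$ in a subspace $K$ has posterior mean $\langle x,S\rangle/\|x\|^2$, where $x=[K]$. The process is therefore described by
$$K_v(0)=\operatorname{span}\{v\},\qquad x_v(t)=[K_v(t)],\qquad K_v(t+1)=K_v(t)+\operatorname{span}\{x_u(t):u\sim v\}.$$
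The *convergence time* $T(G)$ is the first $t$ at which $x_v(t)=\mathbf 1$ for all $v$.

We say that $v$ *knows* the vectors in $K_v(t)$, and that $v$ is *exact* at time $t$ if $x_v(t)=B_t(v)$. We use two facts repeatedly.

- **(F1)** Every vector in $K_v(t)$ is supported on $B_t(v)$. Hence $v$ is exact whenever it knows $B_t(v)$. This always holds for $t\le1$.
- **(F2)** If $K_v(t)\subseteq U$ and $v$ knows $[U]$, then $x_v(t)=[U]$.

**Weights.** A vertex of *weight* $m_v$ stands for a clique of $m_v$ agents with the same closed neighbourhood. From time 1 on, all estimates are constant on such cliques. The process is then the one above, with inner product $\langle f,g\rangle=\sum_v m_vf(v)g(v)$. Sizes and degrees always refer to the expanded, unweighted graph.

## 3 Main Results

### 3.1 The Worst-Case Convergence Time

Let $T^\star(N,d,D)$ be the largest value of $T(G)$ over connected graphs with at most $N$ vertices, minimum degree at least $d$, and diameter at most $D$.

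**Theorem 1 (Tight Bounds for Every Degree and Diameter).** *Let $0<\varepsilon<1$. For all integers $N,d,D$ with $1\le d\le(1-\varepsilon)N$ and $D\ge2$,*
$$10^{-7}\varepsilon^3\,N\min\{D,N/d\}\;\le\;T^\star(N,d,D)\;\le\;6N\min\{D,N/d\}.$$

The lower bound comes from two families of networks.

**Theorem 2 (Dense Networks).** *For all $m\ge5$, $n\ge1$ and $h\ge3n+4$, there is a graph with at most $mh+3nm^2$ vertices, minimum degree at least $(m-2)(h-3)$, diameter two, and $T(G)>n/2$.*

**Theorem 3 (Long Networks of Large Degree).** *For all $w\ge1$ and $\ell\ge8$, there is a graph with at most $240w\ell$ vertices, minimum degree at least $w$, diameter less than $4\ell$, and $T(G)\ge w\ell^2/2$.*

Some restriction on $d$ is necessary in Theorem 1.

**Proposition 4 (Nearly Complete Networks).** *If $G$ has $N$ vertices and minimum degree $d$, and $(N-1-d)^2<N-1$, then $T(G)\le2$.*

### 3.2 Symmetric Exchange of Predictions

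Both networks first distribute side information to a few groups of agents. After that, they carry out the following exchange.

Suppose that the symmetric group on $\{1,\dots,m\}$ acts on $G$ by weight-preserving automorphisms, and permutes subspaces $U_1,\dots,U_m$ accordingly. Define
$$H_0=\{0\},\qquad z_i^{q}=[U_i+H_{q-1}],\qquad H_q=H_{q-1}+\operatorname{span}\{z_1^q,\dots,z_m^q\}.\tag{1}$$

Let $\Pi$ denote averaging over the group, and put $\bar z^q=\Pi z_1^q$. Let $\mathcal Z$ consist of the vectors in $U_1^\perp$ that are fixed by the stabilizer of 1. The quadratic form $\|\Pi\rho\|^2$ defines a self-adjoint operator on $\mathcal Z$. Call one of its eigenvalues *visible* if its eigenspace is not orthogonal to $\mathbf 1$.

**Proposition 5 (Visible Eigenvalues Delay Agreement).** *We have $z_i^q\in U_i+\operatorname{span}\{\bar z^1,\dots,\bar z^{q-1}\}$. If there are $J$ visible eigenvalues, then $z_i^q\ne\mathbf 1$ for all $q<J$.*

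In both constructions, $J$ is linear in the number of agents. An exchange takes one round in the first network and about $2\ell$ rounds in the second.

## 4 The Constructions: From Dense to Long Networks

### 4.1 Dense Networks

The *core* is a clique divided into $m$ classes of size $h$. The *periphery* contains

- a vertex $a_{t,I}$ for each $0\le t\le n$ and each one-element set $I\subset\{1,\dots,m\}$;
- a vertex $b_{t,I}$ for each $1\le t\le n$ and each two-element set $I$;
- for each of these vertices, an adjacent *partner* $a'_{t,I}$ or $b'_{t,I}$.

Join every peripheral vertex with label $I$ to all core classes outside $I$. Write $a_t,a_t',b_t,b_t'$ for the sums over labels, and consider the sets
$$a_t+b_t+b_{t+1},\qquad a_t+b_t+b'_{t+1},\qquad a'_t\qquad(0\le t\le n).\tag{2}$$
For each set in (2), choose a different member of each class and delete that member's edges to the set.

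The first announcements of these members make the sums in (2) public. One round later, they have recovered the missing measurements from the partners, and they behave like the rest of their class.

### 4.2 Long Networks of Large Degree

Put $L=2\ell-1$, and let $\{i,j,k\}=\{1,2,3\}$. The network has three *sites*, each with a *hub* $h_i$. The *depth* of a vertex is its distance to the nearest hub.

**The Trunk.** Take three paths $h_i=o^i_0,o^i_1,\dots,o^i_{\ell-1}$ and join their last vertices in a triangle. The hubs are at mutual distance $L$.

**The Tails.** Each site has four *tails*, which are the following sets of *lanes*:
$$\{\alpha,\beta,\gamma\},\qquad\{\omega_0^\pm,\dots,\omega_w^\pm\},\qquad\{\zeta\},\qquad\{\eta\}.$$
A lane $r$ is a path $r(2),\dots,r(\ell)$, except that the $\omega$-lanes stop at $\ell-1$. We identify $\eta(\ell)$ with $\alpha(\ell)$. For each tail $T$ and each $3\le t<\ell$, the vertices $r(t)$ with $r\in T$ form a clique.

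At depth 2, add a twin $r'$ for each lane and two vertices $u_T,u_T'$ for each tail. The vertices $r(2)$ and $r'$ with $r\in T$, together with $u_T$, form a clique. We write $T(t)$ for the set of all vertices of $T$ at depth $t$.

A *reader* of a set $S$ of lanes is a vertex adjacent to

- the hub of the site;
- $r(2)$ and $r'$ for every $r\in S$;
- $u_T$ and $u'_T$ for every tail $T$ that meets $S$.

Site $i$ has one reader $F_i$ of all its lanes.

**The Cables.** There is a cable from site $i$ to hub $h_j$ for each ordered pair $(i,j)$. The superscripts of the $\omega$-lanes at site $i$ name the other two sites. When discussing this cable, we write $+$ for $j$ and $-$ for $k$.

Partition the lanes of the first two tails into the $w+2$ *blocks*
$$\{\alpha,\beta,\omega_0^+\},\quad\{\omega_0^-,\omega_1^-\},\quad\{\omega_1^+,\omega_2^+\},\quad\{\omega_2^-,\omega_3^-\},\ \dots,$$
the last of which is a singleton. Let $\mathcal S_{ij}$ consist of the following $w+5$ sets: each block with $\gamma$ added, the union of the first two tails, $\{\zeta,\eta\}$, and $\{\alpha\}$.

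For each $S\in\mathcal S_{ij}$, add three readers $Y_0^S,R_0^S,J^S$ of $S$ at site $i$. Let $X_0$ be the set of all the $Y_0^S$ and $R_0^S$. For $1\le n\le L$, add a clique
$$X_n=\{A_n,O_n,Z_n\}\cup\{Y_n^S,R_n^S:S\in\mathcal S_{ij}\}.$$
Put $A_0=h_i$ and $Z_{L+1}=h_j$. Whenever the vertices exist,

- join $A_n$ to all of $X_{n+1}$;
- join $Z_{n+1}$ to all of $X_n$;
- join $Y_n^S$ to $Y_{n+1}^S$ and $R_{n+1}^S$.

Finally, add a vertex $Q$ adjacent to $h_i$ and to all of $X_0\cup X_1$.

**The Weights.** Give weight $w$ to the trunk vertices, to the $F_i$, and to the vertices of depth at least 3 on the lanes $\alpha,\beta,\gamma,\zeta,\eta$. All other weights are 1. Every permutation of the sites is an automorphism.

For about $\ell$ rounds, each cable carries about $w$ linear equations per round. These leave the receiving hub unable to compute the total of the deepest tail vertices at the sending site. From then on, new information reaches the hubs only once every $L$ rounds.

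## 5 Conclusion and Future Work

The worst-case time to exact agreement is $\Theta(N\min\{D,N/d\})$ at every density bounded away from one. Our results concern exact convergence, as the original question does, and do not bound the time needed to reach an approximately optimal estimate.

Two questions remain open. One is the correct dependence on $\varepsilon$ between the ranges of Theorem 1 and Proposition 4. The other is whether the $N/d$ behaviour seen in simulations holds for random regular graphs.

## Appendix A. Proofs of Propositions and Theorems

### A.1 Proof of Proposition 5

The vector $z_1^q$ is fixed by the stabilizer of 1. Averaging its representation in $U_1+H_{q-1}$ over that stabilizer places it in $U_1+\operatorname{span}\{z_1^p,\bar z^p:p<q\}$. The first claim follows by induction.

Let $P$ be the orthogonal projection onto $U_1^\perp$, and let $M=\Pi P\Pi$. By the first claim, $\mathbf 1-z_1^q$ is the image under $P$ of an affine combination of $\mathbf 1,\mathbf 1-\bar z^1,\dots,\mathbf 1-\bar z^{q-1}$. By induction,
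$$\mathbf 1-\bar z^q=p_q(M)\mathbf 1$$
for a polynomial $p_q$ of degree at most $q$ with $p_q(1)=1$.

Let $\rho\in\mathcal Z$ be an eigenvector with eigenvalue $\vartheta$ and $\langle\rho,\mathbf 1\rangle\ne0$. Since $P\Pi\rho\in\mathcal Z$, we have $P\Pi\rho=\vartheta\rho$. Thus $\Pi\rho$ is an eigenvector of the self-adjoint operator $M$, and it is not orthogonal to $\mathbf 1$. If $z_1^q=\mathbf 1$, then $p_q$ vanishes at every visible eigenvalue, so $q\ge J$. ∎

### A.2 Proof of Theorem 2

The periphery has $2m(n+1)+nm(m-1)\le3nm^2$ vertices. Each lies in at most three of the sets (2), which gives the degree bound. Every class has a member with no deleted edges, and $m\ge5$, so the diameter is two.

**Reduction to (1).** Let $P_i$ be the set of peripheral vertices whose label contains $i$. No set in (2) contains two partners. A core member that has lost its edge to $v$ therefore recovers $v$ from the partner's estimate at time 1. So at time 2, every member of class $i$ knows exactly
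$$U_i=\mathbb R^{V\setminus P_i}+\operatorname{span}\{\mathbf 1-P_j,\ X\setminus P_j:\ 1\le j\le m,\ X\text{ in (2)}\}.$$
A peripheral vertex knows only combinations of itself, its partner, and earlier core estimates. It tells its core neighbours nothing further. Hence class $i$ holds $z_i^q$ at time $q+1$.

**The Spectrum.** A vector $\rho\in\mathcal Z$ is supported on $P_1$. It is determined by its sums $\alpha_t,\alpha'_t,\beta_t,\beta'_t$ over $a_t,a'_t,b_t,b'_t$. With $\kappa=(m-2)/(m-1)$, orthogonality to the sets $X\setminus P_j$ says that
$$\alpha_t=-\kappa(\beta_t+\beta_{t+1}),\qquad\beta'_t=\beta_t,\qquad\alpha'_t=0,$$
where $\beta_0=\beta_{n+1}=0$. The last two families in (2) partition the periphery, so orthogonality to $\mathbf 1-P_j$ follows from these equations. Thus $\beta\in\mathbb R^n$ parametrizes $\mathcal Z$, and
$$\|\rho\|^2=\|\alpha\|^2+\frac{2\|\beta\|^2}{m-1},\qquad\|\Pi\rho\|^2=\frac1m\Big(\|\alpha\|^2+\frac{4\|\beta\|^2}{m-1}\Big),\qquad\langle\rho,\mathbf 1\rangle=2(1-\kappa)\sum_t\beta_t.$$

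The vectors $\beta_t=\sin\frac{\pi pt}{n+1}$, for $1\le p\le n$, diagonalize both quadratic forms. They satisfy
$$\|\alpha\|^2=4\kappa^2\cos^2\!\Big(\frac{\pi p}{2n+2}\Big)\|\beta\|^2,$$
so their eigenvalues are distinct. For odd $p$ we have $\sum_t\beta_t\ne0$. There are therefore at least $n/2$ visible eigenvalues, and Proposition 5 completes the proof. ∎

### A.3 Proof of Theorem 3

**Size, Degree and Diameter.** The cliques $X_1,\dots,X_L$ of the six cables contain $6L(2w+13)\le180w\ell$ agents. The lanes contain at most $27w\ell$, the trunk $3w\ell$, and the rest at most $168w\le21w\ell$. Every vertex has a neighbour of weight $w$ or lies in a clique of more than $w$ vertices. Every vertex has depth at most $\ell$, so the diameter is at most $L+2\ell<4\ell$.

To bound $T(G)$, we follow the process until time $L+\ell$, show that it then runs (1), and count the visible eigenvalues. Put $t_q=\ell+qL$.

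#### A.3.1 The Messages

For a set $S$ of lanes at site $i$, let $\pi^S_1$ be the set of tail vertices adjacent to a reader of $S$. For $2\le t\le\ell$, let
$$\pi_t^S=\bigcup_{T\text{ meets }S}T(t)\ \cup\ \{r(t+1):r\in S\}.$$
For other $t$, put $\pi_t^S=0$. A reader $v$ of $S$ has, for $t\ge1$,
$$B_t(v)=B_{t-1}(h_i)\cup\{v\}\cup\pi_t^S\cup g_t(v).\tag{3}$$
Here $g_t(Y_0^S)=\{Y_t^S,R_t^S,Z_t\}$ and $g_t(R_0^S)=\{Z_t\}$ for $t\le L$, with $Q$ added to both when $t=1$. In all other cases $g_t(v)$ is empty.

For the cable from $i$ to $j$, define
$$M_s=\operatorname{span}\{\pi_t^S:t<s,\ S\in\mathcal S_{ij}\},\qquad W_{ij}=M_\ell,\qquad f_s^S=[M_s+\mathbb R\pi_s^S]-[M_s].$$
Let $\tau_t^i$ be the set of all tail vertices of depth $t$ at site $i$. The following properties hold.

- **(M1)** If $t\le s<\ell$, then $\tau_t^i\in M_s$.
- **(M2)** If $1\le s<\ell$, then $f_s^S$ is a nonzero multiple of $\pi_s^S$ modulo $M_s$.
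- **(M3)** If $s\ge\ell$, then $\pi_s^S\in M_\ell$, so $f_s^S=0$.

To see this, take $S$ to be the union of the first two tails, or $\{\zeta,\eta\}$. Then $\pi_t^S$ is the sum of the layers of these tails at depths $t$ and $t+1$. So $M_s$ contains each such layer of depth at most $s$. Below depth $\ell$, the two layers add up to $\tau_t^i$, which proves (M1).

It follows that $[M_s]=\sum_{t\le s}\tau_t^i$ for $s<\ell$. Since $\pi_s^S$ contains a vertex of depth $s+1$, it is not orthogonal to $\mathbf 1-[M_s]$. This proves (M2). Finally, every $\pi_\ell^S$ is one of the two layers at depth $\ell$, which proves (M3).

For $1-\ell\le n\le0$, put $\Gamma_n^i=\{o^i_{-n}\}$. For $1\le n\le L$, let $\Gamma_n^i$ be the set of vertices off the trunk at distance $n$ from $h_i$.

The sets $\Gamma_n^i$ with $n<\ell$ partition the vertices of depth less than $\ell$. Moreover,
$$\Gamma_\ell^i=\tau_\ell^i+\mu_{ij}+\mu_{ik},$$
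where $\mu_{ij}$ is the union of the cliques $X_\ell$ of the two cables between $i$ and $j$. For $n>\ell$, the set $\Gamma_n^i$ consists of cable cliques of depth $2\ell-n$.

Let $C$ be the span of all the $\Gamma_n^i$. By symmetry, $c^0:=[C]$ equals the set of vertices of depth less than $\ell$ plus a positive multiple of $\sum_i\Gamma_\ell^i$. Finally, put $\mathcal T_i=W_{ij}+W_{ik}+\mathbb R\tau_\ell^i$.

#### A.3.2 The Opening Phase

**Lemma 6.** *Hubs are exact before time $t_1$, and readers are exact through time $t_1$. By time $t_1$, the hub $h_i$ knows $\mathcal T_i$, $W_{ji}$, $W_{ki}$, $\mu_{ij}$, $\mu_{ik}$, and the set of vertices of depth less than $\ell$. The vertices of the trunk's triangle know $c^0$ at time $2\ell$.*

*Proof.* We prove the claims in the four steps below by one induction on time. Each claim uses only estimates from earlier times.

**Step 1: Tails.** *The vertex $r(n)$ is exact through time $\ell-n$. The vertices $r',u_T,u'_T$ are exact through time $\ell-1$.*

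Let $n\ge3$ and $2\le t+1\le\ell-n$. Outside the clique of $r(n)$ at depth $n$, whose vertices $r(n)$ knows individually, we have
$$B_{t+1}(r(n))=B_t(r(n-1))+B_t(r(n+1))-B_{t-1}(r(n)).$$
Indeed, any other vertex in these balls is one step closer to one of $r(n\pm1)$ than to $r(n)$, and one step farther from the other. So $r(n)$ is exact by (F1).

At depth 2, for $t\ge1$ in the stated ranges,
$$B_t(r(2))-B_t(r')=r(t+2),\qquad B_t(u_T)-B_t(u'_T)=T(t+1),\tag{4}$$
except that the second difference has an extra term $-u'_T$ when $t=1$.

For $t\ge2$, the ball of a depth-2 vertex $v$ of $T$ is the union of $B_{t-1}(F_i)$ with the following pieces. Each piece is inside $B_{t-1}(F_i)$ or disjoint from it, and $v$ knows each at time $t$.

1. *The set of readers adjacent to $T$.* The vertex $v$ is adjacent to all of them or reads this set from $x_{u_T}(1)$.
2. *The union of $g_{t-1}(p)$ over the readers $p$ adjacent to $v$.* By (3), its parts come from differences between the estimates of $Y_0^S$, $R_0^S$ and $J^S$.
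3. *The layer $T(t+1)$, unless $v=u'_T$.* By (4), $v$ learns each vertex of this layer from its own clique.
4. *The vertex $r(t+2)$, if $v=r(2)$.* This is the only vertex of $B_{t-1}(r(3))\setminus B_{t-2}(r(2))$ that item 3 has not yet supplied.

So $v$ is exact.

**Step 2: Cables.** Fix the cable from $i$ to $j$, and let $\Omega=X_0\cup\dots\cup X_L$. The *outer part* of a vector is its restriction to $V\setminus\Omega$.

Let $E_n(t)$ be the span of the outer parts of all estimates announced before time $t$ by $X_n\cup\{A_{n-1},Z_{n+1}\}$, and also by $Q$ if $n=1$.

The *left cells* of $X_n$ are $\{A_n\}$, $X_n\setminus\{A_n\}$ and the sets $\{Y_n^S\}$. Its *right cells* are $\{Z_n\}$, $X_n\setminus\{Z_n\}$ and the sets $\{Y_n^S,R_n^S\}$. The hubs are not cells. For $v\in X_n$ with $n\ge1$, and for $t\ge1$,
$$B_t(v)\cap\Omega=\bigcup_{|p-n|<t}X_p\ \cup\ \big(\{A_{n-t},Z_{n+t}\}\cap\Omega\big)\ \cup\ \lambda_v\ \cup\ \rho_v.$$
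The cells $\lambda_v,\rho_v$ and a vector $f_v$ are given by the following table, in which $s=t-n$.

| $v$ | $\lambda_v\subseteq X_{n-t}$ | $\rho_v\subseteq X_{n+t}$ | $f_v$ |
|---|---|---|---|
| $O_n$ | none | none | $0$ |
| $A_n$ | none | all but $Z_{n+t}$ | $0$ |
| $Z_n$ | all but $A_{n-t}$ | none | $[M_{s+1}]-[M_s]$ |
| $R_n^S$ | $Y^S_{n-t}$ | none | $f_s^S$ |
| $Y_n^S$ | $Y^S_{n-t}$ | $Y^S_{n+t},R^S_{n+t}$ | $f_s^S$ |

*For $1\le n\le L$ and $1\le t<t_1$ with $s\le L-2$, we claim:*

- **(a)** *Every $v\in X_n$ knows $E_n(t)$. It knows the left cells of $X_{n-p}$ and the right cells of $X_{n+p}$ for $0\le p<t$. It knows $A_{n-t}$ and $Z_{n+t}$ when they are cells.*
- **(b)** *$E_n(t)$ contains $M_s$. It is contained in the span of $M_s$, $Q$, and the outer parts of the balls $B_p(h_i)$ for $p\le s$ and $B_p(h_j)$ for $p\le t+n-L-1$.*
- **(c)** *$x_v(t)=(B_t(v)\cap\Omega)+[E_n(t)]+f_v$ for $v\in X_n$.*
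- **(d)** *For $n=1$, $K_{Z_1}(t)$ is the orthogonal sum of $K_Q(t)$ and $\mathbb RZ_{t+1}$. Hence $x_{Z_1}(t)-x_Q(t)=Z_{t+1}$.*

These hold at $t=1$. Induction on the generators of $E_n(t)$, using (c), gives two inclusions:
$$E_n(t)\subseteq E_{n+1}(t)\ \text{ if }t<n<L,\qquad E_n(t)\subseteq E_{n-1}(t)\ \text{ if }n\ge2\text{ and }t+n\le L.\tag{5}$$
They express that outer information has so far arrived from one side only. We now examine what $v\in X_n$ learns from the estimates of time $t$.

*Its own clique.* Subtracting the estimate of $O_n$ isolates $\lambda_u+\rho_u+f_u$ for each $u\in X_n$. At most one of $\lambda_u$ and $f_u$ is nonzero. Comparing $Y_n^S$ with $R_n^S$ separates $\rho_u$. So $v$ learns all these cells, and it learns $M_{s+1}$ by (M2) and (M3). By (a), it can also split the estimate of $O_n$ into its outer part and its part on $\Omega$.

*The estimates of $A_{n-1}$ and $Z_{n+1}$.* Their parts on $\Omega$ consist of cells that $v$ now knows, except for $A_{n-1-t}$ and $Z_{n+1+t}$ respectively. If this new cell is present, the outer part is already known by (5), so $v$ learns the cell. Otherwise $v$ learns the outer part.

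This proves (a) at time $t+1$, and (b) follows from the form of these estimates. For (d), note that $Q$ learns $Z_{t+1}$ from $Z_1$ and hears every other neighbour of $Z_1$ except $Z_2$. As just shown, the estimate of $Z_2$ contributes only the new vector $Z_{t+2}$.

*The remaining neighbours.* From the estimate of a neighbour in $X_{n-1}$, subtract that of $A_{n-1}$. From the estimate of a neighbour in $X_{n+1}$, subtract that of $Z_{n+1}$. For neighbours in $X_0$, use (3) instead.

Modulo known vectors, these differences give $v$ its own new cells $\lambda_v$ and $\rho_v$. Their outer parts contribute exactly a space $\Phi_v$. This space is $\mathbb R\pi_{s+1}^S$ for $Y_n^S$ and $R_n^S$, the span of all the $\pi_{s+1}^S$ for $Z_n$, and zero otherwise.

Thus $v$ knows both $B_{t+1}(v)\cap\Omega$ and $E_n(t+1)+\Phi_v$. The latter space contains the outer part of everything that $v$ has heard. By (F2),
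$$x_v(t+1)=(B_{t+1}(v)\cap\Omega)+[E_n(t+1)+\Phi_v].$$

If $s+1\ge\ell$, then (c) follows from (M3). Otherwise, the balls in (b) meet the tails of site $i$ in whole layers $\tau_p^i$ with $p\le s+1$. By (M1), $E_n(t+1)$ is then the direct sum of $M_{s+1}$ and a space that vanishes on those tails. Since $\Phi_v$ is supported on those tails, (c) follows in this case too.

**Step 3: Readers and Hubs.** A reader learns $\pi_t^S$ by time $t$ from (4). It learns $g_t$ from (d) and, in the case of $Y_0^S$, from the difference between the estimates of $Y_1^S$ and $R_1^S$. It also hears its hub, so it is exact by (3).

The hub $h_i$ learns $\mathcal T_i$ and the layers $\tau_t^i$ from $F_i$ and the readers $J^S$. It hears the whole end clique of each of its four cables. The subtractions of Step 2 then give it, by time $t$, each cable clique $X_n$ with $n\ge1$ at distance $t$. For outgoing cables this uses (d). For incoming cables, the outer parts before time $L$ come only from the hub's own earlier balls.

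So $h_i$ knows $\Gamma_t^i$ at time $t$ for $1\le t\le L$, and it knows $\mu_{ij}$ and $\mu_{ik}$. By (c), each incoming cable gives it $f_s^S$ at time $L+s+1$ for $s<\ell$. By (M2), it knows $W_{ji}$ and $W_{ki}$ by time $t_1$.

**Step 4: The Trunk.** Fix $i$ and drop it from the notation. For $n<\ell$, put $\Theta_n=\Gamma_n^j\cup\Gamma_n^k$. For $t<t_1-p$,
$$B_t(o_p)=\bigcup_{|n+p|\le\min\{t,L\}}\Gamma_n\ \cup\bigcup_{L+n-p\le t}\Theta_n.\tag{6}$$
These sets are disjoint, except that $\Gamma_n\subseteq\Theta_{2\ell-n}$ for $n>\ell$.

*We claim that $o_p$ knows each set in (6) at time $t$, and also $\Gamma_{L+1-p}$ if $p\ge1$ and $t>L$.* This implies that $o_p$ is exact.

The estimate of $o_{p-1}$ at time $t-1$ is a sum of sets known to $o_p$ and at most one new set, $\Gamma_{t-p}$. For $p=0$, Step 3 supplies this set instead.

The estimate of $o_{p+1}$ is likewise a sum of known sets and one new set, either $\Gamma_{-t-p}$ or $\Theta_{t+p-L}$. For $p=\ell-1$, use the sum of the estimates of the other two triangle vertices. This proves the claim.

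At time $2\ell$, that same sum reveals $\Gamma_\ell^j+\Gamma_\ell^k$ to $o_{\ell-1}$, which therefore knows $c^0$. ∎

#### A.3.3 One Exchange Every $L$ Rounds

Let $\mathcal H$ be the span of $\mathcal T_1,\mathcal T_2,\mathcal T_3$ and $\mu_{12},\mu_{13},\mu_{23}$. Define
$$U_i'=\mathcal T_i+W_{ji}+W_{ki}+\operatorname{span}\{\mu_{ij},\mu_{ik},\Gamma_\ell^j,\Gamma_\ell^k\},\qquad U_i=\mathcal H^\perp\oplus U_i'.$$
By (M1), $C\subseteq U_i$. Also $U_1+U_2+U_3=\mathbb R^V$. Define $z_i^q$, $H_q$ and $J$ from these spaces as in Section 3.2, and put $c^q=[C+H_q]$.

Each $z_i^q$ has projection $c^0$ onto $C$. By symmetry,
$$c^q=c^0+\sum_{p=1}^q\nu_{q,p}(\bar z^p-c^0)\tag{7}$$
for some scalars $\nu_{q,p}$.

We have $\nu_{q,q}\ne0$ for $1\le q<J$. Otherwise $c^q=c^{q-1}$, so $\|z_i^q\|\le\|c^{q-1}\|$. Since $C+H_{q-1}\subseteq U_i+H_{q-1}$, this forces $z_i^q=c^{q-1}$ for all $i$. Then $\mathbf 1-z_i^q$ is orthogonal to $U_1+U_2+U_3$, which contradicts Proposition 5.

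**Lemma 7.** *For $1\le q<J$ and $t_q\le t<t_{q+1}$, we have $x_{h_i}(t)=z_i^q$.*

*Proof.* Assign a space $U(v)$ to every vertex:

- $U_i$ to the hub, readers and tails of site $i$;
- $U_i\cap U_j$ to $Q$ and $X_1,\dots,X_L$ in a cable between $i$ and $j$;
- $C$ to the remaining trunk vertices.

Then $v\in U(v)$ for every $v$. Together with the lemma, we prove by induction on time that
$$K_v(t)\subseteq U(v)+\operatorname{span}\{z_j^q:\ 1\le j\le3,\ q\ge1,\ t_q+\operatorname{dist}(h_j,v)\le t\},\tag{8}$$
and that after time $t_1$ every reader repeats its hub's previous estimate.

*Containment.* Along an edge from $u$ to $v$, we have $U(u)\subseteq U(v)$ unless $u$ is a hub or lies in some $X_0$. Before time $t_1$, a hub announces balls, which lie in $C$ by (6). Through time $t_1$, a reader in $X_0$ announces the balls (3), which lie in $U_i\cap U_j$. Afterwards these vertices announce the vectors $z_i^q$ at times allowed by (8). So (8) is preserved.

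*Readers.* A reader at site $i$ is at distance $L+1$ from the other hubs. If $t_q<t\le t_{q+1}$, then (8) confines its knowledge to $U_i+H_{q-1}$. It has heard $z_i^q$, so it announces $z_i^q$ by (F2).

*The trunk.* For $q\ge1$, the same argument shows that $o_p^i$ announces $z_i^q$ at time $t_q+p$. The triangle vertices therefore know $c^q$ at time $t_q+\ell$, by (7). For $q=0$, this is part of Lemma 6.

For $p\ge1$, (8) confines the knowledge of $o_p^i$ at time $t_{q+1}-p$ to $C+H_q$. By (F2), $c^q$ is passed back unchanged and reaches every hub at time $t_{q+1}$.

*Hubs.* At time $t_q$, the hub $h_i$ knows $c^0,\dots,c^{q-1}$. By (7), it knows $\bar z^1,\dots,\bar z^{q-1}$. By Lemma 6 and the form of $c^0$, it knows every vector of $U_i'$ that is fixed by exchanging $j$ and $k$.

By Proposition 5, there are scalars $\nu_p$ such that
$$z_i^q-c^0-\sum_{p=1}^{q-1}\nu_p(\bar z^p-c^0)\in U_i.$$
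This vector is fixed by exchanging $j$ and $k$. It lies in $\mathcal H$, because each of $z_i^q$, $\bar z^p$ and $c^0$ differs from $\mathbf 1$ by a vector in $\mathcal H$. It therefore lies in $U_i'$, and the hub knows it. So the hub knows $z_i^q$.

Before time $t_{q+1}$, (8) confines the hub's knowledge to $U_i+H_{q-1}$. Now (F2) gives $x_{h_i}(t)=z_i^q$. ∎

#### A.3.4 Counting the Visible Eigenvalues

**Lemma 8.** $J\ge(w+1)(\ell-4)$.

*Proof.* We work with vectors on the tails of site 2, and take orthogonal complements there. Put $W=W_{21}$ and $\varphi(r)=\langle r,\tau_\ell^2\rangle$. Let $\sigma$ exchange the lanes $\omega_n^+$ and $\omega_n^-$.

**Reduction to One Site.** A vector $\rho\in\mathcal Z$ consists of some $r\in\mathcal T_2\cap W^\perp$, its mirror image at site 3, and a constant on $\mu_{23}$ with sum $-\varphi(r)$. With $\mu=|\mu_{23}|$,
$$\|\rho\|^2=2\|r\|^2+\frac{\varphi(r)^2}{\mu},\qquad\|\Pi\rho\|^2=\frac13\Big(\|r+\sigma r\|^2+\frac{\varphi(r)^2}{\mu}\Big),\qquad\langle\rho,\mathbf 1\rangle=\varphi(r).$$
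The eigenvectors orthogonal to $\mathbf 1$ span a subspace of codimension $J$ in $\mathcal Z$. They correspond to the vectors $r\in\mathcal T_2\cap W^\perp$ that satisfy, for some real $\lambda$,
$$\varphi(r)=0,\qquad\langle\sigma r-\lambda r,g\rangle=0\quad\text{for all }g\in W^\perp.\tag{9}$$

The rest of $W^\perp$ is $\mathcal T_2^\perp$. This space is invariant under $\sigma$, and $\varphi$ vanishes on it, so it too is spanned by solutions of (9). Hence $J$ is the codimension in $W^\perp$ of the span of all solutions of (9).

**Coordinates.** Let $r\in W^\perp$. The first two tails have total zero at every depth. At each depth $t\ge3$, every block together with $\gamma$ therefore has total zero. Summing over the $w+2$ blocks shows that $r$ vanishes on $\gamma(t)$. So every block has total zero.

For $3\le t<\ell$, let $y_t$ be the value of $r$ at $\omega_0^+(t)$. For $1\le n\le w$, let $\xi_{n,t}$ and $-\xi_{n,t}$ be its values on the $n$-th two-lane block. Put $y_\ell=0$, $\xi_{0,t}=-y_t$ and $\xi_{w+1,t}=0$.

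Orthogonality to the vectors $\pi_t^{\{\alpha\}}$ gives
$$\langle r,\alpha(t)\rangle=y_{t-1},\qquad\langle r,\beta(t)\rangle=-y_{t-1}-y_t\qquad(4\le t\le\ell).$$
Since $\zeta(\ell)+\alpha(\ell)\in W$, we also get $\varphi(r)=-y_{\ell-1}$.

For $3\le t<\ell$, the space $W^\perp$ contains the difference $e_{n,t}$ of the two depth-$t$ vertices of the $n$-th two-lane block. It also contains
$$g_t=\omega_0^+(t)+\tfrac1w\big(\alpha(t+1)-\beta(t+1)-\beta(t)\big),$$
with $\zeta(\ell)/w$ subtracted when $t=\ell-1$. These vectors show that the functionals $y_t$ and $\xi_{1,t},\dots,\xi_{w,t}$ are linearly independent on $W^\perp$. It remains to show that every solution of (9) annihilates them for $4\le t<\ell$.

**Solutions of (9).** Suppose first that $\lambda=1$. Taking $g=r$ gives $\sigma r=r$. Then $\xi_{n+1,t}=-\xi_{n,t}$ for $0\le n\le w$, so all these values vanish.

Now let $\lambda\ne1$. We have $y_{\ell-1}=y_\ell=0$. Testing (9) against $e_{n,t}$ and $g_t$ gives, for $4\le t<\ell$,
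$$\xi_{n-1,t}+2\lambda\xi_{n,t}+\xi_{n+1,t}=0\qquad(1\le n\le w),\tag{10}$$
$$\tfrac{1-\lambda}{w}(y_{t-1}+3y_t+y_{t+1})+\xi_{1,t}-\lambda y_t=0.\tag{11}$$
The solutions of (10) with $\xi_{w+1,t}=0$ are the multiples of one sequence $\xi^\ast$, which does not depend on $t$ and has $(\xi^\ast_0,\xi_1^\ast)\ne(0,0)$.

- If $\xi_0^\ast\ne0$, then $y_t=0$ forces $\xi_{n,t}=0$ for all $n$. Downward induction from $t=\ell-1$, using (11), shows that all the functionals vanish.
- If $\xi_0^\ast=0$, then $y_t=0$ for all $t\ge3$, because (10) also holds at $t=3$. Then (11) gives $\xi_{1,t}=0$ for $t\ge4$, and again all the functionals vanish. ∎

By Proposition 5 and Lemma 7, the hubs have not converged at time $t_{J-1}$. By Lemma 8,
$$T(G)>(J-1)L\ge w(\ell-4)(2\ell-1)\ge w\ell^2/2.$$
This proves Theorem 3. ∎

### A.4 Proof of Theorem 1

Put $D'=\min\{D,N/d\}$.

**Upper Bound.** Take every third vertex of a shortest path. Their closed neighbourhoods are disjoint, so a graph of minimum degree $d$ has diameter at most $3N/d$. The theorem of Mossel, Olsman and Tamuz then gives $T^\star\le6ND'$.

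**Lower Bound for $D'\ge1920$.** Apply Theorem 3 with $\ell=\lfloor D'/240\rfloor\ge8$ and $w=\lfloor N/(240\ell)\rfloor\ge d$. The resulting graph is admissible, and
$$T(G)\ge\frac{N\ell}{960}\ge\frac{ND'}{460800}.$$

**Lower Bound for $D'<1920$.** It suffices to prove $T^\star\ge\varepsilon^3N/3888$, since $3888\cdot1920<10^7$. Put
$$m=\lceil8/\varepsilon\rceil\le9/\varepsilon,\qquad n=\Big\lfloor\frac{\varepsilon N}{12m^2}\Big\rfloor,\qquad h=\Big\lfloor\frac{(1-\varepsilon/4)N}{m}\Big\rfloor.$$
If $n=0$, the claimed bound is less than 1, and the complete graph suffices.

Otherwise $h\ge7n\ge3n+4$, so Theorem 2 applies. Its graph has at most $N$ vertices and diameter two. Since $\varepsilon N\ge12m^2$, its minimum degree is at least
$$(m-2)(h-3)\ge(1-\varepsilon/2)N-4m\ge(1-\varepsilon)N.$$
Its convergence time exceeds $n/2\ge\varepsilon N/(48m^2)\ge\varepsilon^3N/3888$. ∎

### A.5 Proof of Proposition 4

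The complement of $G$ has maximum degree $\Delta=N-1-d$. Fix a vertex $v$. In the complement, at most $\Delta^2<N-1$ other vertices lie within distance two of $v$.

So $v$ has a neighbour $u$ in $G$ such that every non-neighbour of $u$ is adjacent to $v$. Adding those vertices to $x_u(1)$ gives $\mathbf 1$. Hence $v$ knows $\mathbf 1$ at time 2. ∎
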